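# Sampling with Only a Moment of the Hessian Trace: Optimal Dimension-Independent Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampling from $\pi\propto e^{-U}$ when the only quantitative regularity assumption is a bound $M$ on the $L^p(\pi)$ norm of the positive part of $\operatorname{tr}\nabla^2U$. The potential need not be convex, and its gradient need not be Lipschitz. If $\pi$ has Poincaré constant $C$ and $1<p\le\infty$, we prove that reaching total variation error $\epsilon$ from a warm start takes
$$\widetilde\Theta\Big((CM)^{\frac p{p-1}}\,\epsilon^{-\frac1{p-1}}\Big)$$
queries, with no dependence on the dimension. The upper bound uses function values only. The lower bound allows derivatives of all orders and applies once $CM$ exceeds a power of $\log(1/\epsilon)$. At $p=1$ the complexity is still dimension-free, but exponential in a power of $CM$. The upper bounds extend to posteriors with a Gaussian prior. For these, under a pointwise trace bound and a log-Sobolev inequality, random step sizes give an almost linear complexity without a warm start.

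## 1 Introduction

In many high-dimensional sampling problems, the Hessian trace is much smaller than the dimension times the largest eigenvalue. Consider a posterior $\pi\propto\exp(-\frac m2\|x\|^2-f(x))$ with $f$ convex and $\nabla^2f\preceq H$. Freund et al. [2022] and Liu, Fang and Zhang [2023] proved that Langevin algorithms sample from it at a cost governed by $\operatorname{tr}(H)$.

A bound by a single matrix $H$ says much more than a bound on the trace. In their Appendix E, Liu et al. replace it by the pointwise condition $\operatorname{tr}\nabla^2f\le M$. They keep convexity and smoothness, add a Lipschitz Hessian, and incur a $d^{2/7}$ term. They then observe that a two-layer network with bounded outer weights has a bounded Hessian trace, although their analysis cannot treat it.

This example raises two difficulties. Without convexity, eigenvalues cancel in the trace, so the trace controls no norm of the Hessian. Moreover, under a Gaussian prior the weights are unbounded, so the trace is controlled only through its moments. This leads to our question:

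> *Does the Hessian trace by itself control the cost of sampling, and how many of its moments are needed?*

We show that any moment above the first gives a polynomial cost, with exponent equal to the Hölder conjugate of the moment. The first moment does not.

Table 1: Comparison with the most related works. PI and LSI denote Poincaré and log-Sobolev inequalities with constant $C$. The first two rows are in $W_2$ and suppress the smoothness and convexity constants.

| Work | Assumptions | Complexity |
|---|---|---|
| Liu et al. [2023], Thm. 4.2 | $0\preceq\nabla^2f\preceq H$ | $\widetilde O(\operatorname{tr}(H)^{1/3}\epsilon^{-2/3})$ |
| Liu et al. [2023], Thm. E.3 | convex, smooth, Lipschitz Hessian, pointwise trace bound | $\widetilde O(M^{1/3}\epsilon^{-2/3}+d^{2/7}\epsilon^{-2/7})$ |
| Andrieu et al. [2022] | $0\preceq\nabla^2f\preceq H$ | relaxation time $O(1+\operatorname{tr}(H)/m)$ |
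| Guo et al. [2026] | $L$-smooth, PI or LSI | $d^{o(1)}$, other parameters fixed |
| **This work** | trace in $L^p$ with $p>1$, PI, warm start | $\widetilde\Theta((CM)^{p/(p-1)}\epsilon^{-1/(p-1)})$ |
| **This work** | trace in $L^1$, PI, warm start, fixed $\epsilon$ | $\exp((CM)^{\Theta(1)})$ |
| **This work** | pointwise trace bound, LSI, no warm start | $((C+1/m)M\log\frac1\epsilon)^{1+o(1)}$ |

Our contributions are as follows.

(A) We prove dimension-free guarantees from a one-sided moment bound on the trace, with no bound on any norm of the Hessian.

(B) We prove a lower bound that matches in $C$, $M$ and $\epsilon$, up to logarithms, for every $p>1$. For $p=1$ we prove an exponential lower bound.

(C) Under a pointwise bound, we show that a few draws from the Gaussian prior are an adequate initialization.

## 2 Related works

Trace-dependent rates for convex likelihoods were obtained by Freund et al. [2022], Liu et al. [2023] and, in KL divergence, Zhang et al. [2026]. Chen and Gatmiry [2023] bound the mixing time of MALA using both the trace and the operator norm of the Hessian. Under PI or LSI, Chen et al. [2026] give high-accuracy samplers for Hölder continuous gradients, and Guo et al. [2026] obtain subpolynomial dimension dependence for Lipschitz gradients. These results can be faster than ours on globally smooth targets. They give no bound on our class, where the smoothness constant may be infinite.

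Our algorithm is the preconditioned Crank–Nicolson (pCN) method [Cotter et al., 2013]. The closest analysis is that of Andrieu et al. [2022], who combine an isoperimetric profile with a uniform lower bound on the acceptance probability. Liu and Tong [2026] treat nonsmooth targets under PI, with a loss in the step size. The preprint [arXiv:2612.42881] transfers a Poincaré inequality to a Metropolis chain without that loss. Our Lemma 5.2 is a comparison of the same kind, adapted to acceptance bounds that fail on an exceptional set. Exceptional sets in mixing arguments go back to Lovász and Simonovits [1993], and our use of LSI follows the spectral profile idea of Goel et al. [2006]. Random step sizes are used for other purposes by Liu et al. [2023] and Qin [2026].

Hiding mass in a small region is a standard route to lower bounds [Chewi et al., 2023; He and Zhang, 2025]. Zhou and Suzuki [2026] prove an $\Omega(CL)$ bound under LSI in polylogarithmic dimension. Up to logarithms, this already gives the case $p=\infty$ of Theorem 4.2. The new cases are $p<\infty$, for which we use a construction with many scales.

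## 3 Preliminary and problem setup

### 3.1 Notations

We write $a\lesssim b$ for $a\le cb$ with a universal constant $c$, which may change between occurrences. The notations $\widetilde O$ and $\widetilde\Theta$ hide logarithms, and in our results these never involve $d$. We write $\mu(\varphi)=\int\varphi\,d\mu$. Norms of functions refer to $\pi$ unless indicated otherwise, and $\|\cdot\|_*$ is the nuclear norm of a matrix. A law $\mu$ is *$w$-warm* if $d\mu/d\pi\le w$.

### 3.2 Sampling problem

Let $m\ge0$ and
$$\pi(dx)\propto e^{-U(x)}dx,\qquad U(x)=\tfrac m2\|x\|^2+f(x),$$
where $U\in\mathcal C^2(\mathbb R^d)$ is bounded below. The prior $\nu$ is $\mathcal N(0,I/m)$ if $m>0$ and Lebesgue measure if $m=0$. In the analysis of the algorithm we add a constant to $f$ so that $\rho:=d\pi/d\nu=e^{-f}$. Define
$$\mathcal Lf=\operatorname{tr}\nabla^2f-m\langle x,\nabla f\rangle .$$

**Assumption 3.1.** $\|(\mathcal Lf)_+\|_{L^p(\pi)}\le M$, where $1\le p\le\infty$ and $M>0$.

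For $m=0$, $\mathcal Lf$ is the Hessian trace of $U$. For $m>0$, the radial term is nonpositive when $f$ is convex and minimized at the origin. It cannot be dropped in general. Indeed, taking $m=L$ gives $\operatorname{tr}\nabla^2f\le0$ for every $L$-smooth $U$, and that class has no dimension-free sampler [Zhou and Suzuki, 2026].

**Assumption 3.2 (PI).** $\operatorname{Var}_\pi\varphi\le C\,\pi(\|\nabla\varphi\|^2)$ for all bounded $\varphi\in\mathcal C^1$ with bounded gradient.

We say that $\pi$ satisfies LSI if $\operatorname{Ent}_\pi(\varphi^2)\le2C\,\pi(\|\nabla\varphi\|^2)$ for the same functions. LSI implies PI with the same constant.

### 3.3 Examples

These examples concern Assumption 3.1. The constant $C$ has to be bounded separately.

**Ridge separable functions.** Let $f=\frac1n\sum_i\sigma_i(a_i^\top x)$ with $\|a_i\|\le R$, $\sigma_i''\le L_0$ and $s\sigma_i'(s)\ge-L_1$, where $L_0,L_1\ge0$. Then $\mathcal Lf\le L_0R^2+mL_1$. No lower bound on $\sigma_i''$ is needed.

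**Two-layer networks.** Take $m=1$, inputs with $\|a_i\|\le1$, and
$$N_i(W,v)=k^{-1/2}\sum_{j\le k}v_j\tanh(W_j^\top a_i).$$
Let $f=\sum_{i\le n}\sigma_i(N_i)$, where $\sigma_i\ge0$ and $\sigma_i(0),|\sigma_i'|,\sigma_i''\le1$. In general, neither the trace nor the norm of $\nabla^2f$ is bounded. However,
$$(\mathcal Lf)_+\le\sum_i\big(1+\|v\|^2/k+|\mathcal LN_i|\big).$$
Under the prior and given $W$, each $\mathcal LN_i$ is a centered Gaussian of bounded variance. Jensen's inequality gives $\rho\le e^{2n}$. Hence, for finite $p$,
$$\|(\mathcal Lf)_+\|_{L^p(\pi)}\le e^2\|(\mathcal Lf)_+\|_{L^{p+n}(\nu)}\lesssim n(n+p),$$
whatever the width and the input dimension.

**Cancellation.** For a regularized planar Coulomb gas with $N$ particles, $f=-\frac\beta2\sum_{i<j}\log(\eta+\|x_i-x_j\|^2)$. The Hessian has eigenvalues of both signs of order $1/\eta$. Yet $\mathcal Lf\le m\beta N^2/2$ for every $\eta>0$.

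### 3.4 Preliminary

**Prior diffusion.** The process $dX_t=-mX_t\,dt+\sqrt2\,dB_t$ has generator $\mathcal L$. Its kernel
$$Q_t(y,\cdot)=\mathcal N\Big(e^{-mt}y,\ \tfrac{1-e^{-2mt}}mI\Big)$$
is $\nu$-reversible. Here and below, formulas at $m=0$ are understood as limits.

**Hypercontractivity** [Nelson, 1973]. Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\theta I$. If $1<s\le s'$ and $\theta^2\le(s-1)/(s'-1)$, then
$$\big\|\mathbb E[u(Z)\mid Z']\big\|_{L^{s'}}\le\|u(Z)\|_{L^s}.\tag{3.1}$$

## 4 Crank–Nicolson algorithm with random step sizes

**Algorithm 1**

> **Require:** initial point $x_0$, iterations $n$, largest step $h$, number of scales $J$.
>
> **for** $i=0,\dots,n-1$ **do**
> 1. Draw $t$ uniformly from $\{h,h/3,\dots,h/3^{J-1}\}$, and draw $X\sim Q_t(x_i,\cdot)$.
> 2. Set $x_{i+1}=X$ with probability $\min\{1,e^{f(x_i)-f(X)}\}$, and set $x_{i+1}=x_i$ otherwise.
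>
> **end for**

Each iteration evaluates $f$ once. For $J=1$ this is pCN, or random-walk Metropolis if $m=0$.

### 4.1 Main theorems

Write $K=CM$ and assume $K\ge1$, enlarging $M$ if necessary.

**Theorem 4.1 (Main theorem, upper bound).** Let Assumptions 3.1 and 3.2 hold, let the law of $x_0$ be $w$-warm, and let $0<\epsilon\le1/2$. Put $\ell=\log(eKw/\epsilon)$.

(A) Let $1<p\le\infty$ and $q=1/(p-1)$. Set $J=1$ and $h=M^{-1}(c_1Kw\ell^2/\epsilon)^{-q}$. Then $\mathrm{TV}(\mathrm{Law}(x_n),\pi)\le\epsilon$ whenever
$$n\ge c_2\,K^{1+q}\,(w/\epsilon)^q\,\ell^{4+2q}.$$
The constants $c_1,c_2$ depend only on an upper bound for $q$.

(B) Let $p=1$. With $J=1$ and a step $h$ drawn at random once, $\exp(O(Kw\ell^2/\epsilon))$ iterations suffice.

In particular, a moment of order $p=1+\ell$ already gives the high-accuracy bound $O(K\ell^4)$.

**Theorem 4.2 (Lower bound).** Let $m=0$. Consider a randomized algorithm that may draw from a known $2$-warm law and makes at most $n$ queries, each returning $U$ and all its derivatives at a point. Suppose its TV error is at most $\epsilon$ on every infinitely differentiable target satisfying Assumptions 3.1 and 3.2.

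(A) For $1<p\le\infty$ and $q=1/(p-1)$, there are constants $c_p,K_p>0$ such that, if $\epsilon\le1/20$ and $K\ge\max\{K_p,\log^9(1/\epsilon)\}$, then
$$n\ge c_p\,\frac{K^{1+q}\,\epsilon^{-q}}{\log^{8+8q}(K/\epsilon)}.$$

(B) For $p=1$, $\epsilon=1/20$ and all large $K$, we have $n\ge\exp(cK^{1/8})$.

Both bounds remain true if Assumption 3.1 is strengthened to $\big\|\,\|\nabla^2U\|_*\big\|_{L^p(\pi)}\le M$.

**Theorem 4.3 (No warm start).** Let $m>0$, let $\mathcal Lf\le M$ everywhere, and let $\pi$ satisfy LSI. For $0<\epsilon\le1/2$, put
$$K_0=3+(C+1/m)M,\qquad B_0=K_0\log K_0+\log(1/\epsilon).$$
Let $x_0$ minimize $f$ among $\lceil4\log(2/\epsilon)\rceil$ independent prior draws. Set $h=1/M$ and $J=\lceil\sqrt{\log B_0}\rceil$. Then $\mathrm{TV}(\mathrm{Law}(x_n),\pi)\le\epsilon$ whenever
$$n\ge K_0\log(1/\epsilon)\,e^{c\sqrt{\log B_0}}.$$

For convex $f$, the Bakry–Émery criterion gives LSI with $C=1/m$, and we obtain the following.

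**Corollary 4.4.** If $m>0$ and $f$ is convex with $\nabla f(0)=0$ and $\operatorname{tr}\nabla^2f\le M$, then $((1+M/m)\log\frac1\epsilon)^{1+o(1)}$ evaluations of $f$ suffice for TV error $\epsilon$.

**Discussion.** Corollary 4.4 has neither the Lipschitz Hessian nor the dimension term of Liu et al. [2023, Theorem E.3]. Their bound is in $W_2$ and has a smaller power of $M$, multiplied by powers of the condition number. Theorem 4.2 shows that without convexity no power of $M$ below one is possible, and that derivatives do not help. It also shows that a fixed finite moment cannot give polylogarithmic dependence on $1/\epsilon$.

## 5 Intuition

Let $P$ be the kernel of Algorithm 1, and let $a(y)$ be its acceptance probability at $y$. Write $\tau=h/3^{J-1}$ for the smallest step and $\mathcal E(\varphi)=\pi(\varphi\,(I-P)\varphi)$ for the Dirichlet form.

**The trace controls acceptance on most of the space.** Under a bound $\nabla^2f\preceq H$, one of two opposite moves increases $f$ only slightly. A trace bound controls only the mean increase, so a rare large decrease could offset a typical large increase. But from most starting points, large decreases are limited by the fact that $e^{-f}$ integrates to one.

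**Lemma 5.1.** Let Assumption 3.1 hold, let $hM\le1$ and $0<\delta<1$, and put $b=2+\log(e+1/\delta)$.

(A) If $J=1$, then $\pi(a<e^{-2}b^{-2})\le\delta+e^2(hM)^p$. The last term is absent if $p=\infty$.

(B) If $p=\infty$, then $\pi(a<e^{-2}b^{-4/J})\le\delta$.

Part (B) is the reason for random steps. Without a warm start, $\delta$ must be exponentially small, and a factor $b^2$ would be too costly. The proof uses the classical principle that a subharmonic function which is positive only on a small set must grow quickly across scales [Friedland and Hayman, 1976].

**Smoothing by rank.** To apply PI we must replace a test function by a differentiable one. Averaging over accepted proposals would differentiate $f$. We average instead over the best $\alpha$-fraction of the proposals. The rank of a proposal depends smoothly on the starting point, however rough $f$ is.

**Lemma 5.2.** Suppose $\pi(a\le\alpha)\le\delta$ with $0<\alpha<1$, and put $\Lambda=\log(e/\alpha)$. There is a function $V\ge0$ with $\pi(V)\le2\alpha\delta$ and the following property. For each bounded measurable $\varphi$ there is a bounded $\tilde\varphi\in\mathcal C^1$ with bounded gradient such that
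$$\|\varphi-\tilde\varphi\|_2^2\lesssim\frac{\mathcal D(\varphi)}\alpha,\qquad \pi(\|\nabla\tilde\varphi\|^2)\lesssim\frac{\Lambda\,\mathcal D(\varphi)}{\alpha\tau},$$
where $\mathcal D(\varphi)=\mathcal E(\varphi)+\pi(V\varphi^2)$.

**Lemma 5.3.** In the setting of Lemma 5.2, assume PI and put $\Gamma=(1+C\Lambda/\tau)/\alpha$. For every $w$-warm $\mu$,
$$\mathrm{TV}(\mu P^n,\pi)\le\|d\mu/d\pi\|_2\,e^{-cn/\Gamma}+2nw\alpha\delta .$$

These lemmas explain the exponent. The chain needs about $C/h$ steps, and each lands in the exceptional set with probability about $(hM)^p$. Solving $(C/h)(hM)^p=\epsilon$ gives $C/h=K^{1+q}\epsilon^{-q}$.

**The prior is not too cold.** A pointwise bound also limits the typical value of the normalized potential under the prior.

**Lemma 5.4.** If $m>0$, $\mathcal Lf\le M$ and $T=1+M/(2m)$, then
$$\nu\big(f<13+6T\log(10T)\big)\ge1/4.$$

**Hidden mass with roots.** For the lower bound, we hide mass $\epsilon$ in a tiny region and join it to the background by successively finer roots. Roots of width $s$ need only mass $\epsilon s^2$ to keep the Poincaré constant small. Their curvature is about $s^{-2}$, so they contribute $\epsilon^{1/p}s^{-2(1-1/p)}$ to $M$. If $s$ is the finest width, each query detects the roots with probability about $\epsilon s^2$. At $p=1$ every scale contributes the same amount, so exponentially fine roots have a polynomial cost.

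## 6 Conclusion

Given a Poincaré inequality and a warm start, the $p$-th moment of the Hessian trace determines the worst-case cost of sampling up to logarithms, for every $p>1$. We have not determined the power of $CM$ inside the exponential at $p=1$. We also do not know whether the subpolynomial factor in Theorem 4.3 can be made polylogarithmic.

## A Consequences of the trace bound

Let $G=(\mathcal Lf)_+$, and let $u=(z-f)_+$ for a constant $z$. By the Itô–Tanaka formula,
$$u(X_t)+\int_0^t(G\mathbf 1_{f<z})(X_s)\,ds\tag{A.1}$$
is a local submartingale along the prior diffusion. Since $U$ is bounded below, $u$ grows at most quadratically. Hence (A.1) is a true submartingale on any bounded interval on which the integral has finite mean.

### A.1 Proof of Lemma 5.1

Start the diffusion at $y$ and take $z=f(y)+2$, so that $u(y)=2$. A proposal at which $u>0$ is accepted with probability at least $e^{-2}$.

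We have $u\le2+\log(e+\rho/\rho(y))$, and $s\mapsto\log^2(e+s)$ is concave on $[0,\infty)$. Therefore
$$\|u(X_h)\|_{L^2}\le2+\log\big(e+Q_h\rho(y)/\rho(y)\big).$$
Since $\pi(Q_h\rho/\rho)=\nu(Q_h\rho)=1$, Markov's inequality gives
$$\|u(X_h)\|_{L^2}\le b\quad\text{for all $y$ outside a set of $\pi$-measure at most $\delta$.}\tag{A.2}$$

*Part (A).* Let $A(y)$ be the mean of the integral in (A.1) at $t=h$. If $p=\infty$, then $A\le1$. Otherwise, Jensen's inequality and the invariance of $\nu$ give
$$\pi(A^p)\le h^{p-1}\int_0^h\!\!\iint\rho(y)\,G(x)^p\,\mathbf 1_{\rho(y)<e^2\rho(x)}\,Q_s(y,dx)\,\nu(dy)\,ds\le e^2(hM)^p.$$
Thus $\pi(A>1)\le e^2(hM)^p$. If $A(y)\le1$, then (A.1) gives $\mathbb Eu(X_h)\ge1$. Together with (A.2), Cauchy–Schwarz yields $\mathbb P(u(X_h)>0)\ge b^{-2}$.

*Part (B).* Put $t_j=h3^{-j}$, $n_j=\|u(X_{t_j})\|_{L^2}$ and $\alpha_j=\mathbb P(u(X_{t_j})>0)$. After standardization, $X_{t_{j+1}}$ and $X_{t_j}$ have squared correlation
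$$\frac{e^{2mt_{j+1}}-1}{e^{2mt_j}-1}\le\frac13.$$
By (A.1), (3.1) and Hölder's inequality,
$$n_{j+1}\le\|u(X_{t_j})\|_{L^{4/3}}+M(t_j-t_{j+1})\le\alpha_j^{1/4}n_j+M(t_j-t_{j+1}).$$
Also $2=u(y)\le n_J+Mt_J$. Iterating gives
$$2\le n_0\prod_{j<J}\alpha_j^{1/4}+Mh.$$
Where (A.2) holds, this implies $\prod_{j<J}\alpha_j\ge b^{-4}$. The arithmetic–geometric mean inequality gives $J^{-1}\sum_{j<J}\alpha_j\ge b^{-4/J}$. ∎

### A.2 Proof of Lemma 5.4

Take $z=13+6T\log(10T)$ and suppose that $\nu(f<z)<1/4$. We have $u\le z\mathbf 1_{f<z}+(\log\rho)_+$ and $(\log\rho)_+^2\le\rho$. Hence $\|u\|_{L^2(\nu)}\le z/2+1$.

By (A.1), $u\le Q_tu+Mt$. For an integer $j\ge1$, take $t=(\log j)/(2m)$ and apply (3.1). This gives
$$\|u\|_{L^j(\nu)}\le z/2+1+T\log j\le z'+j/10,\qquad z':=z/2+1+T\log(10T).$$
Using $s^j/j!\le(2/3)^je^{3s/2}$ for $s\ge0$, we obtain
$$e^z=\nu(e^{z-f})\le\nu(e^u)\le e^{3z'/2}\sum_{j\ge0}\big(\tfrac23e^{0.15}\big)^j\le5e^{3z'/2}.$$
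Thus $z\le4\log5+6+6T\log(10T)<z$, a contradiction. ∎

## B From acceptance to mixing

The operator $P$ is self-adjoint on $L^2(\pi)$ and satisfies $0\preceq P\preceq I$. To see positivity, note that the accepted moves with step $t$ contribute
$$\int_0^\infty\langle\varphi\mathbf 1_{\rho>s},Q_t(\varphi\mathbf 1_{\rho>s})\rangle_{L^2(\nu)}\,ds$$
to $\pi(\varphi P\varphi)$. This is nonnegative because $Q_t=Q_{t/2}^2$. Rejections also contribute a nonnegative term.

### B.1 Proof of Lemma 5.2

Under $\mathbb P_y$, let $(t,X)$ be the step and the proposal from $y$. Let $E$ be an independent standard exponential variable, and set $Y=f(X)-E$. We may take the acceptance event to be $\{Y\le f(y)\}$.

The distribution function $F_y(s)=\mathbb P_y(Y\le s)$ is continuous, so the rank $R=F_y(Y)$ is uniform on $[0,1]$. Define
$$\chi(r)=\frac{3(\alpha-r)_+^2}{\alpha^3},\qquad\tilde\varphi(y)=\mathbb E_y[\chi(R)\varphi(X)],\qquad D(y)=\mathbb E_y\big[\mathbf 1_{R\le\alpha}(\varphi(X)-\varphi(y))^2\big].$$
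Since $\int_0^1\chi=1$ and $\int_0^1\chi^2\le2/\alpha$, we have
$$(\tilde\varphi(y)-\varphi(y))^2\le2D(y)/\alpha.\tag{B.1}$$

Let $\partial$ be the derivative in $y$ along a unit vector, and let $\xi$ be $\partial$ of the log-density of $Q_t(y,\cdot)$ at $X$. Given $t$, the variable $\xi$ is a centered Gaussian of variance $m/(e^{2mt}-1)\le1/(2\tau)$. Hence $\mathbb E_ye^{\tau\xi^2/2}\le\sqrt2$. For any event $\mathcal A$ of probability at most $\alpha$, Jensen's inequality conditional on $\mathcal A$ then gives
$$\mathbb E_y[\xi^2\mathbf 1_{\mathcal A}]\le2\alpha\Lambda/\tau.$$
In particular, whenever $F_y(s)\le\alpha$,
$$|\partial F_y(s)|=|\mathbb E_y[\xi\mathbf 1_{Y\le s}]|\le\alpha\sqrt{2\Lambda/\tau}.$$

The function $\chi$ is $\mathcal C^1$, and $F_y(s)$ is $\mathcal C^1$ in $y$ with uniformly bounded gradient. By dominated convergence, $\tilde\varphi\in\mathcal C^1$ and
$$\partial\tilde\varphi(y)=\mathbb E_y[\Xi\,\varphi(X)],\qquad\Xi=\chi(R)\,\xi+\chi'(R)\,(\partial F_y)(Y).$$
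Taking $\varphi=1$ shows that $\mathbb E_y\Xi=0$, so we may replace $\varphi(X)$ by $\varphi(X)-\varphi(y)$. The variable $\Xi$ vanishes when $R>\alpha$. From $\chi\le3/\alpha$ and $|\chi'|\le6/\alpha^2$ we get $\|\Xi\|_{L^2}\le9\sqrt{2\Lambda/(\alpha\tau)}$. Thus
$$\|\nabla\tilde\varphi(y)\|^2\le162\,\Lambda D(y)/(\alpha\tau).\tag{B.2}$$

It remains to bound $\pi(D)$. If $a(y)=F_y(f(y))>\alpha$, then $R\le\alpha$ implies acceptance. Such points $y$ therefore contribute at most $2\mathcal E(\varphi)$. At the other points we use
$$D(y)\le2\alpha\varphi(y)^2+2\mathbb E_y[\mathbf 1_{R\le\alpha}\varphi(X)^2].$$
Let $V$ be the density with respect to $\pi$ of the measure
$$\mathcal B\mapsto\int_{a\le\alpha}\big(\alpha\mathbf 1_{\mathcal B}(y)+\mathbb P_y(R\le\alpha,\ X\in\mathcal B)\big)\,\pi(dy).$$
This density exists because $\pi$ is equivalent to Lebesgue measure. Then $\pi(V)\le2\alpha\delta$ and $\pi(D)\le2\mathcal D(\varphi)$. Integrating (B.1) and (B.2) finishes the proof. ∎

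### B.2 Proof of Lemma 5.3

Lemma 5.2 and PI give $\operatorname{Var}\varphi\lesssim\Gamma\mathcal D(\varphi)$ for bounded $\varphi$.

We first replace $V$ by $v=\min\{V,1\}$. Let $\bar\varphi=\varphi\mathbf 1_{V\le1}$. Both $\|\varphi-\bar\varphi\|_2^2$ and $\pi(V\bar\varphi^2)$ are at most $\pi(v\varphi^2)$. Since $\mathcal E(\cdot)\le\|\cdot\|_2^2$, we also have $\mathcal E(\bar\varphi)\le2\mathcal E(\varphi)+2\pi(v\varphi^2)$. Applying the variance bound to $\bar\varphi$ gives
$$\operatorname{Var}\varphi\le\Gamma'\big(\mathcal E(\varphi)+\pi(v\varphi^2)\big),\qquad1\le\Gamma'\lesssim\Gamma.\tag{B.3}$$

Define $\mathsf T\varphi=(1-v)P\varphi+\pi(vP\varphi)$. On densities, this operator takes one step of the chain and then restarts from $\pi$ with probability $v$. It preserves means and is a contraction in $L^1(\pi)$.

If $\pi(\varphi)=0$, then $\mathsf T\varphi$ is the centered version of $(1-v)P\varphi$. Using $0\preceq P\preceq I$ and then (B.3) for $P\varphi$,
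$$\begin{aligned}\|\mathsf T\varphi\|_2^2&\le\|P\varphi\|_2^2-\pi(v(P\varphi)^2)\\&\le\|\varphi\|_2^2-\mathcal E(P\varphi)-\pi(v(P\varphi)^2)\\&\le\|\varphi\|_2^2-\|P\varphi\|_2^2/\Gamma'.\end{aligned}$$
The first line also shows that $\|\mathsf T\varphi\|_2\le\|P\varphi\|_2$. Hence $\|\mathsf T\varphi\|_2^2\le\|\varphi\|_2^2/(1+1/\Gamma')$.

Now take $\varphi=d\mu/d\pi-1$, so that $\|\varphi\|_\infty\le w$. We have
$$P^n-\mathsf T^n=\sum_{j<n}\mathsf T^{n-1-j}(P-\mathsf T)P^j,\qquad\|(P-\mathsf T)P^j\varphi\|_1\le2w\pi(v).$$
Therefore
$$2\,\mathrm{TV}(\mu P^n,\pi)=\|P^n\varphi\|_1\le e^{-n/(4\Gamma')}\|\varphi\|_2+4nw\alpha\delta.\qquad∎$$

## C Proofs of the upper bounds

### C.1 Proof of Theorem 4.1

Suppose $J=1$ and $h\le C$, so that $\Gamma\le2C\Lambda/(\alpha h)$. Take $n$ to be a sufficiently large constant times $\Gamma\ell$. Lemma 5.3 gives
$$\mathrm{TV}(\mathrm{Law}(x_n),\pi)\le\frac\epsilon2+c\,w\ell\,\frac{C\Lambda}h\,\pi(a\le\alpha).\tag{C.1}$$
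Further iterations cannot increase the error.

*Part (A).* The chosen step satisfies $h\le1/M\le C$. Put
$$\delta=\frac{hM\epsilon}{c_1Kw\ell^2},$$
which equals $(hM)^p$ when $p$ is finite. Lemma 5.1(A) gives $\pi(a\le\alpha)\le9\delta$ for $\alpha=e^{-2}b^{-2}/2$, where $b\lesssim(1+q)(\ell+\log c_1)$.

The last term of (C.1) is then $O(\epsilon\Lambda/(c_1\ell))$. Since $\Lambda\lesssim\log b$, it is at most $\epsilon/2$ for large $c_1$. With constants depending on $q$, we have $1/\alpha=O(\ell^2)$ and $\Lambda=O(\ell)$. Thus $n=O(\ell^4C/h)$, as claimed.

*Part (B).* For a smooth compactly supported $\zeta$ with $0\le\zeta\le1$, integration by parts gives
$$\pi(\zeta^2\|\nabla f\|^2)=\pi\big(\zeta^2\mathcal Lf+2\zeta\langle\nabla\zeta,\nabla f\rangle\big)\le M+\tfrac12\pi(\zeta^2\|\nabla f\|^2)+2\pi(\|\nabla\zeta\|^2).$$
Letting $\zeta\uparrow1$ with $\sup\|\nabla\zeta\|\to0$ shows that $\psi=\sqrt\rho$ satisfies $\nu(\|\nabla\psi\|^2)\le M/2$.

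Let $\alpha\le1/16$. If $a(y)\le\alpha$, then $\mathbb P_y(\psi(X)\ge\psi(y)/2)\le4\alpha$. Splitting $Q_h\psi(y)$ over this event and its complement gives
$$\psi(y)/4\le|\psi(y)-Q_h\psi(y)|+2\sqrt\alpha\,\|\psi(X)-\psi(y)\|_{L^2(\mathbb P_y)}.$$
Square this and integrate against $\nu$. Since $\langle\psi,(I-Q_h)\psi\rangle_{L^2(\nu)}\le hM/2$, we get
$$\pi(a\le\alpha)\lesssim\|\psi-Q_h\psi\|_{L^2(\nu)}^2+\alpha hM.$$

For $h_j=C2^{-j}$ and $\lambda\ge0$, we have $\sum_{j\ge0}(1-e^{-h_j\lambda})^2/h_j\lesssim\lambda$. The spectral theorem therefore gives
$$\sum_{j\ge0}\|\psi-Q_{h_j}\psi\|_{L^2(\nu)}^2/h_j\lesssim M.$$
Draw $h$ uniformly from $\{h_j:0\le j<\lceil1/\alpha\rceil\}$. The mean of the last term of (C.1) is $O(w\ell\Lambda K\alpha)$. This is at most $\epsilon/2$ for $\alpha=\epsilon/(c_1Kw\ell^2)$ with $c_1$ large. The number of iterations is $O(2^{1/\alpha}\Lambda\ell/\alpha)$. ∎

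### C.2 Proof of Theorem 4.3

**Initialization.** Let $n_0=\lceil4\log(2/\epsilon)\rceil$, and let $z$ be the threshold in Lemma 5.4. The law of $x_0$ is at most $n_0\nu$, and $f(x_0)<z$ with probability at least $1-(3/4)^{n_0}\ge1-\epsilon/2$. Conditioned on this event, the law is $w$-warm with $w=2n_0e^z$, so $\log w\lesssim B_0$. It suffices to reach error $\epsilon/2$ from this conditional law.

Take $\delta=e^{-c_1B_0}$. Lemma 5.1(B) gives $\pi(a\le\alpha)\le\delta$ with $\alpha=e^{-2}b^{-4/J}/2$. Fix $c_1$ large enough that $\Gamma\alpha\delta w^2/\epsilon^2$ is below a sufficiently small universal constant. This is possible because $\Gamma\alpha\lesssim K_03^J\log(c_1B_0)$. By the choice of $J$,
$$\max\{1/\alpha,\ \Lambda,\ h/\tau\}\le e^{O(\sqrt{\log B_0})}.\tag{C.2}$$

**First phase.** Let $\varphi\le w$ be the current density with respect to $\pi$, and suppose that $Y=\pi(\varphi^2)\ge2e^{16}$. The set $\mathcal A=\{\varphi>Y/2\}$ satisfies $\pi(\mathcal A)\le2/Y$ and $\pi(\varphi^2\mathbf 1_{\mathcal A})\ge Y/2$.

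Put $s=\log(Y/2)\ge16$, so that $\pi(e^{s\mathbf 1_{\mathcal A}})\le2$. The variational formula for entropy and LSI give
$$s\,\pi(\tilde\varphi^2\mathbf 1_{\mathcal A})\le2C\pi(\|\nabla\tilde\varphi\|^2)+\pi(\tilde\varphi^2).$$
Writing $e_0=\|\varphi-\tilde\varphi\|_2^2$, we deduce that
$$\frac Y2\le2e_0+\frac2s\Big(2C\pi(\|\nabla\tilde\varphi\|^2)+2Y+2e_0\Big).$$
Absorb the term $4Y/s\le Y/4$ and apply Lemma 5.2:
$$Y\lesssim\frac1\alpha\Big(1+\frac{C\Lambda}{\tau\log Y}\Big)\big(\mathcal E(\varphi)+\alpha\delta w^2\big).$$
The term containing $\delta$ can also be absorbed, by the choice of $c_1$.

Since $\|P\varphi\|_2^2\le Y-\mathcal E(\varphi)$, one iteration decreases $\log Y$ by at least $c\alpha/(1+C\Lambda/(\tau\log Y))$. Halving $\log Y$ therefore takes $O((\log Y+C\Lambda/\tau)/\alpha)$ iterations. Initially $Y\le w$. Hence $Y<2e^{16}$ after
$$O\big(\alpha^{-1}(\log w+(C\Lambda/\tau)\log\log w)\big)$$
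iterations.

**Second phase.** The law is still $w$-warm, and its density now has bounded $L^2$ norm. By Lemma 5.3 and the choice of $\delta$, another $O(\Gamma\log(1/\epsilon))$ iterations give error at most $\epsilon/2$. By (C.2), the two phases together take at most $K_0\log(1/\epsilon)e^{O(\sqrt{\log B_0})}$ iterations. ∎

## D Proof of the lower bound

Fix $\epsilon\le1/20$ and an integer $r\ge1$. Let $k$ be the least positive integer with $ek^24^{-k}\le\epsilon4^{-r}$. Then $r<k\lesssim r+\log(1/\epsilon)$. We work in dimension $d=k(r+1)\le k^2$, with coordinates numbered $0,\dots,d-1$.

### D.1 Construction

Let $\omega_1(dx)\propto dx/\cosh x$ and $\omega=\omega_1^{\otimes d}$. The log-density of $\omega_1$ is concave and $1$-Lipschitz. One-dimensional log-concave laws satisfy PI with constant $O(\text{variance})$ [Bobkov, 1999], so by tensorization $\omega$ satisfies PI with a universal constant.

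Fix a smooth $1$-periodic function $\zeta:\mathbb R\to[0,1]$ whose support lies in $(0,1/4)$ modulo $1$ and which equals $1$ on an interval of length $1/8$. Let $\beta=\zeta^k/\int_0^1\zeta^k$.

Set $N_i=k2^{\lfloor i/k\rfloor}$ for $0\le i\le d$. Draw independent phases $z_0,\dots,z_{d-1}$ uniformly from $[0,1)$. Divide the $i$-th axis into the cells $I=(z_i+[j,j+1))/N_i$ with $j\in\mathbb Z$. On each cell, define
$$\psi_i(x)=a_I\,\beta(N_ix-z_i),\qquad\text{with $a_I$ chosen so that }\int_I\psi_i\,d\omega_1=\omega_1(I).$$
The function $\psi_i$ is smooth, since it vanishes near the cell boundaries. The density of $\omega_1$ varies by a factor of at most $e^{1/k}$ on a cell, so $a_I\le e^{1/k}$.

For $0\le l\le d$, define
$$E_l=\{i:l\le i<\min(l+k,d)\},\qquad\rho_l(x)=\prod_{i\in E_l}\psi_i(x_i),\qquad\mu_l=\rho_l\,\omega.$$
Each $\mu_l$ is a probability measure, and $\mu_d=\omega$. Put
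$$\theta_l=\frac{15\epsilon k}{N_l^2},\qquad S=\sum_{l<d}\theta_l\rho_l .$$
Then $\sum_{l<k}\theta_l=15\epsilon$ and $\sum_{l<d}\theta_l\le20\epsilon\le1$.

Finally, fix a smooth nondecreasing function $\Phi$ with $\Phi(s)=2$ for $s\le1$ and $\Phi(s)=s$ for $s\ge3$. The potential is
$$U_z(x)=\sum_i\log\cosh x_i-\log\Phi(S(x)).$$
It is smooth and bounded below. Since $\max\{2,(1+s)/2\}\le\Phi(s)\le2+s$ for $s\ge0$, we have $2\le\omega(\Phi(S))\le3$, and so
$$\frac{1+S}6\le\frac{d\pi}{d\omega}\le1+S,\qquad\frac{d\omega}{d\pi}\le\frac32.\tag{D.1}$$
In particular, $\omega$ is a $2$-warm start for every $z$.

### D.2 Poincaré constant

**Lemma D.1.** For every $z$, the target satisfies PI with constant $O(k)$.

*Proof.* Independently for each $i$, couple $Y_i\sim\omega_1$ and $Y_i'\sim\psi_i\omega_1$ so that they lie in the same cell. For a set $E$ of coordinates, let $X^E$ have coordinates $Y_i'$ on $E$ and $Y_i$ elsewhere. Then $X^{E_l}\sim\mu_l$.

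For $i\notin E$, condition on the other coordinates and apply Cauchy–Schwarz within the cell of $Y_i$. Since the density of $\omega_1$ varies by a factor of at most $e$ on that cell,
$$\mathbb E\big(\varphi(X^{E\cup\{i\}})-\varphi(X^E)\big)^2\le eN_i^{-2}\,\mathbb E(\partial_i\varphi)^2(X^E).\tag{D.2}$$

The set $E_l\cup E_{l+1}$ is obtained from $E_{l+1}$ by adding $l$, and from $E_l$ by adding at most the coordinate $l+k$. Put $D_l=N_l^{-2}\mu_l(\|\nabla\varphi\|^2)$. Two applications of (D.2), together with $N_l\le N_{l+1}\le2N_l$, give
$$\mathbb E\big(\varphi(X^{E_l})-\varphi(X^{E_{l+1}})\big)^2\lesssim D_l+D_{l+1}.$$
Sum these increments from $l$ to $d$, and apply PI for $\omega$ at the end. This gives
$$\mu_l\big((\varphi-\omega(\varphi))^2\big)\lesssim d\sum_{j\le d}D_j+\omega(\|\nabla\varphi\|^2)\lesssim\frac k\epsilon\,\omega(S\|\nabla\varphi\|^2)+\omega(\|\nabla\varphi\|^2).$$
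The last step uses $N_j^{-2}=\theta_j/(15\epsilon k)$ and $d\le k^2\le N_d^2$.

Multiply by $\theta_l$, sum over $l<d$, and add $\operatorname{Var}_\omega\varphi$. By (D.1),
$$\operatorname{Var}_\pi\varphi\le\omega\big((1+S)(\varphi-\omega(\varphi))^2\big)\lesssim k\,\omega\big((1+S)\|\nabla\varphi\|^2\big)\lesssim k\,\pi(\|\nabla\varphi\|^2).\qquad∎$$

### D.3 Moments of the Hessian

**Lemma D.2.** For every $z$ and every $1\le p\le\infty$,
$$\big\|\,\|\nabla^2U_z\|_*\big\|_{L^p(\pi)}\lesssim k^2+k^7\epsilon^{1/p}4^{r(1-1/p)}.$$

*Proof.* On a product of cells, $\rho_l=aZ^k$, where $a\le e8^k$ is constant and $Z=\prod_{i\in E_l}\zeta(N_ix_i-z_i)$. For $j=1,2$ we have
$$aZ^{k-j}=a^{j/k}\rho_l^{1-j/k}\lesssim1+\rho_l.$$
Since $|E_l|\le k$ and $N_i\le2N_l$ on $E_l$, it follows that
$$\|\nabla\rho_l\|\lesssim k^2N_l(1+\rho_l),\qquad\|\nabla^2\rho_l\|_*\lesssim k^4N_l^2(1+\rho_l).$$

Put $\lambda_l=\theta_l(1+\rho_l)/(1+S)$ for $l<d$. Then $\sum_l\lambda_l\le1$, and (D.1) gives $\pi(\lambda_l)\le2\theta_l$. We also have $|(\log\Phi)^{(j)}(s)|\lesssim(1+s)^{-j}$ for $j=1,2$. The chain rule and Cauchy–Schwarz give
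$$\|\nabla^2U_z\|_*\lesssim d+k^4W,\qquad W:=\sum_{l<d}\lambda_lN_l^2.$$
Now $\|W\|_\infty\le k^24^r$ and $\|W\|_1\le30\epsilon kd\le30\epsilon k^3$. The claim follows from $\|W\|_p\le\|W\|_1^{1/p}\|W\|_\infty^{1-1/p}$. ∎

### D.4 Number of queries

**Lemma D.3.** An algorithm with TV error at most $\epsilon$ on every $U_z$ needs at least $4^r/42-1$ queries.

*Proof.* Consider the closed set $\mathcal A_z=\{S\ge1\}$. Outside it, $U_z$ and all its derivatives agree with those of $U_\varnothing=\sum_i\log\cosh x_i-\log2$.

*The set has mass more than $2\epsilon$.* Let $S'=\sum_{l<k}\theta_l\rho_l$. Each of these $\rho_l$ has $k$ factors, and $\omega_1(\psi_i>0)\le e^{1/k}/4$. Hence
$$\omega(S'\mathbf 1_{S<1})\le\omega(S'>0)\le ek4^{-k}\le\epsilon.$$
Since $\omega(S')=15\epsilon$, (D.1) gives $\pi(\mathcal A_z)\ge14\epsilon/6>2\epsilon$.

*The set is hard to find.* Fix $x$. Over the random phases, $\mathbb P(\psi_i(x_i)>0)\le1/4$ and $\mathbb E\psi_i(x_i)\le e^{1/k}$, independently in $i$.

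For $l\le kr$, the function $\rho_l$ has $k$ factors, so $\mathbb P(\rho_l(x)>0)\le4^{-k}$. The remaining terms of $S$ have total weight at most $15\epsilon4^{-r}$, and each has $\mathbb E\rho_l(x)\le e$. A union bound and Markov's inequality give
$$\mathbb P(x\in\mathcal A_z)\le d4^{-k}+15e\epsilon4^{-r}\le42\epsilon4^{-r}.$$

Run the algorithm with answers taken from $U_\varnothing$. Its $n$ queries and its output are then independent of $z$. If none of these points lies in $\mathcal A_z$, the run on $U_z$ with the same randomness is identical. Averaged over $z$, the output on $U_z$ therefore lies in $\mathcal A_z$ with probability at most $42(n+1)\epsilon4^{-r}$. Accuracy requires this probability to be at least $\epsilon$. ∎

### D.5 Proof of Theorem 4.2

By Lemmas D.1 and D.2, the product of the Poincaré constant and the $L^p$ norm of $\|\nabla^2U_z\|_*$ is at most
$$c\big(k^3+k^8\epsilon^{1/p}4^{r(1-1/p)}\big).\tag{D.3}$$
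Dilating $\mathbb R^d$ multiplies the two quantities by reciprocal factors. So whenever (D.3) is at most $K=CM$, a single dilation makes every $U_z$ satisfy the assumptions with the given $C$ and $M$.

*Part (A).* Put $\ell=\log(K/\epsilon)$. Let $r$ be the largest integer with
$$4^r\le c_p'\,(K/\ell^8)^{1+q}\epsilon^{-q},$$
where $c_p'\le1$ is small. The hypothesis gives $\ell\le\log K+K^{1/9}$. Hence $r\to\infty$ as $K\to\infty$, and $k=O_p(\ell)$.

Since $(1+q)(1-1/p)=1$ and $q(1-1/p)=1/p$, the second term of (D.3) is at most $K/2$ when $c_p'$ is small enough. The first term is at most $K/2$ when $K$ is large. Lemma D.3 now gives the claim.

*Part (B).* For $p=1$ and $\epsilon=1/20$, the quantity (D.3) is $O(r^8)$. Take $r=\lfloor c'K^{1/8}\rfloor$ with $c'$ small, and apply Lemma D.3. ∎
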